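# A Last-Update Proof of the Binomial Mixture Law for Binary Synapses with Multiple Coding Levels

Claude

*Autonomous unpublished manuscript*

**Amit and Huang (2010) studied the sum of the binary synapses feeding into one neuron under stochastic Hebbian learning of independent patterns with random coding levels. They showed that learning preserves binomial mixtures, that the induced map on mixing distributions is a contraction, and that its unique fixed point gives the stationary law of the sum. We give a short proof by reading the learning rule as overwriting: each synapse holds the activity that the postsynaptic neuron had when the synapse was last updated. This displays the stationary state and the fixed point at once, without characteristic functions, a fixed point theorem, or irreducibility. The proof covers every distribution of coding levels and all learning probabilities, provided a synapse has positive probability of being updated. It also gives a series for the fixed point and an explicit convergence bound.**

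## 1 Introduction

In the learning model of Amit and Fusi (1994), a stream of random patterns switches binary synapses on and off, so that new memories gradually erase old ones. Retrieval of a pattern depends on sums of synapses that feed into a common neuron. These synapses are dependent, since they share the activity of that neuron. Amit and Huang (2010) determined the law of such sums when each pattern has its own random coding level. Their central result, proposition 3, is the basis of their exact field distributions and is the result we reprove.

Their proof has three separate components. A characteristic function identity shows that binomial mixtures are preserved. A contraction estimate and Banach's theorem produce a fixed mixing distribution. Irreducibility then identifies the corresponding mixture as the only stationary law. The closest later work is Helson (2020), who reproves the result for one coding level and a rule with a second form of depression. He works with the random success probability of the mixture and its affine images, and he keeps the division into three problems (his propositions 3.4 and 3.6 and corollary 2.3).

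Similar mixtures occur in other models of sites sharing a random environment. Ben-Ari and Schinazi (2021) derive an affine recursion from de Finetti's theorem and the law of large numbers. Collevecchio and Griffiths (2022) derive one from a spectral expansion and conditional independence given the environment. Both iterate the recursion, reverse time, and pass to a limiting series.

Here we write down the stationary synapses themselves. Given the coding levels and the postsynaptic history, each synapse independently picks a past time, that of its last update, and copies the postsynaptic activity at that time. The sum is therefore conditionally binomial, and its success probability supplies the fixed point. The stationary law is unique because an update erases the initial state. This one observation replaces both the fixed point theorem and the theory of irreducible chains, and no limiting distribution has to be constructed.

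Several ingredients are borrowed. Building a stationary state from the infinite past is the idea behind coupling from the past and backward iteration (Propp & Wilson, 1996; Diaconis & Freedman, 1999). The resulting series is a perpetuity (Vervaat, 1979) with stick-breaking weights, as in Sethuraman (1994). The Markov property and the one-line contraction estimate are argued as in Amit and Huang (2010). For the one-step formula we write a mixture as a sum of conditionally independent indicators, a standard device that, to our recollection, Helson also uses. None of these works is needed to follow the proof.

Section 2 describes the model and recasts the learning rule. Section 3 contains the main result and its complete proof. In section 4 we recover the field distributions and synaptic covariances for a learned pattern, and section 5 discusses the scope of the argument.

## 2 Network Setup

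**2.1 Stimuli and Learning.** The patterns $\xi^{(p)}\in\{0,1\}^N$, $p\in\mathbb Z$, are generated independently. At step $p$, a coding level $F^{(p)}$ is drawn from a distribution $\mu$ on $[0,1]$. Given this level, the coordinates of $\xi^{(p)}$ are independent Bernoulli$(F^{(p)})$ variables.

The synapse $J_{ij}\in\{0,1\}$ from $j$ to $i$ can change only when $j$ is active. It then moves from 0 to 1 with probability $q_+$ if $i$ is active, and from 1 to 0 with probability $q_-$ if $i$ is inactive. These choices are independent across synapses and steps. Initial states are always independent of the subsequent steps. Put

$$p_{m,n}=\int f^m(1-f)^n\mu(df),\qquad \alpha=p_{2,0}q_+,\qquad \beta=p_{1,1}q_-,\qquad \lambda=1-\alpha-\beta .$$

Our only assumption on $\mu$ and $q_\pm\in[0,1]$ is that $\lambda<1$. If $\lambda=1$, no synapse ever changes and every law is stationary.

Fix a neuron $i$ and a set $A$ of other neurons. We abbreviate $J_j^{(p)}=J_{ij}^{(p)}$ for the state after step $p$, and write $S^{(p)}=\sum_{j\in A}J_j^{(p)}$.

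**2.2 Learning as Overwriting.** Let $q_1=q_+$ and $q_0=q_-$, and set

$$X_p=\xi_i^{(p)},\qquad W_p=F^{(p)}q_{X_p}.$$

The pairs $(X_p,W_p)$ are independent and identically distributed (i.i.d.), with $\mathsf E W_p=\alpha+\beta=1-\lambda$. We call the whole sequence of pairs the *environment*.

The rule can be restated as follows: if $j$ is active, then with probability $q_{X_p}$, overwrite $J_j$ with $X_p$. This is the same rule, since overwriting a synapse that already equals $X_p$ has no effect. We call every such overwriting an *update*, and denote its indicator by $B_j^{(p)}$. Then

$$J_j^{(p)}=\big(1-B_j^{(p)}\big)J_j^{(p-1)}+B_j^{(p)}X_p. \tag{2.1}$$

Since $i\notin A$, conditioning on all the $F^{(p)}$ and $X_p$ leaves the $\xi_j^{(p)}$, $j\in A$, independent with means $F^{(p)}$. Consequently,

$$\text{given the environment, the } B_j^{(p)},\ j\in A,\ p\in\mathbb Z,\text{ are independent Bernoulli}(W_p). \tag{2.2}$$

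At step $p$, the synapses that differ from $X_p$ thus switch independently with probability $W_p$, and the others stay put. The law of $S^{(p)}$ given the past therefore depends only on $S^{(p-1)}$, so the sum is a Markov chain.

## 3 Distribution of Synaptic Sums

**3.1 Binomial Mixtures.** Let $Z$ be a random variable in $[0,1]$ with cumulative distribution function (CDF) $G$, regarded as a function on $\mathbb R$. A variable that is $\mathrm{Bin}(n,Z)$ given $Z$ has law $\mathrm{BinMix}(n,G)$. For $x\in\{0,1\}$ and $w\in[0,1]$, let $G^{x,w}$ be the CDF of $(1-w)Z+wx$:

$$G^{x,w}(z)=G\Big(\frac{z-wx}{1-w}\Big)\quad(w<1),\qquad G^{x,1}(z)=\mathbf 1_{\{z\ge x\}}.$$

The map in equation 4.1 of Amit and Huang (2010) is

$$\mathcal R(G)=\int\Big[fG^{1,fq_+}+(1-f)G^{0,fq_-}\Big]\mu(df)=\mathsf E\,G^{X_p,W_p}. \tag{3.1}$$

That is, $\mathcal R(G)$ is the CDF of $(1-W_p)Z+W_pX_p$ when $Z\sim G$ is independent of $(X_p,W_p)$. We use the distance $\|G-H\|=\int_{\mathbb R}|G-H|=\int_0^1|G-H|$, which is a metric because CDFs are right continuous.

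**Proposition 1.** *Assume $\lambda<1$.*

1. *If $S^{(p-1)}\sim \mathrm{BinMix}(|A|,G)$, then $S^{(p)}\sim \mathrm{BinMix}(|A|,\mathcal R(G))$.*

2. *For all CDFs $G,H$ of laws on $[0,1]$, $\|\mathcal R(G)-\mathcal R(H)\|\le\lambda\|G-H\|$. The map $\mathcal R$ has exactly one fixed point $G_s$, the common CDF of the variables*

$$Z_p=\sum_{t\le p}X_tW_t\prod_{t<u\le p}(1-W_u). \tag{3.2}$$

3. *The unique stationary law of $S^{(p)}$ is $\mathrm{BinMix}(|A|,G_s)$. From any initial law at time 0, the law of $S^{(p)}$ is within $|A|\lambda^p$ of it in total variation.*

This is proposition 3 of Amit and Huang (2010), with equation 3.2 and the total variation bound added.

**Proof.** *One step.* The law of $S^{(p)}$ depends only on that of $S^{(p-1)}$, so we may draw $Z\sim G$ and take the $J_j^{(p-1)}$ to be independent Bernoulli$(Z)$ given $Z$. By equations 2.1 and 2.2, given $(Z,X_p,W_p)$, the $J_j^{(p)}$ are independent with common mean $(1-W_p)Z+W_pX_p$. This mean has CDF $\mathcal R(G)$, which proves part 1.

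*Contraction.* A linear change of variable gives $\|G^{x,w}-H^{x,w}\|=(1-w)\|G-H\|$, both sides being 0 when $w=1$. Averaging over $(X_p,W_p)$ gives the inequality in part 2, so there is at most one fixed point.

*The last update.* For each $j$, the $B_j^{(t)}$, $t\in\mathbb Z$, are i.i.d. with mean $1-\lambda>0$. So almost surely there is a last update time $\tau_j(p)\le p$. Define

$$\hat J_j^{(p)}=X_{\tau_j(p)}.$$

These variables obey equation 2.1 and depend only on the steps up to $p$. By equation 2.2, given the environment, the times $\tau_j(p)$, $j\in A$, are independent, and each equals $t\le p$ with probability $W_t\prod_{t<u\le p}(1-W_u)$. Hence,

$$\text{given the environment, the }\hat J_j^{(p)},\ j\in A,\text{ are independent Bernoulli}(Z_p). \tag{3.3}$$

In particular, the series $Z_p$ is a probability and lies in $[0,1]$. Separating its term $t=p$ gives $Z_p=(1-W_p)Z_{p-1}+W_pX_p$. As the environment is i.i.d., $Z_{p-1}$ is independent of $(X_p,W_p)$ and has the same CDF $G_s$ as $Z_p$. Thus $\mathcal R(G_s)=G_s$, and $\mathrm{BinMix}(|A|,G_s)$ is stationary by part 1.

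Finally, drive any initial state $J^{(0)}$ with the same updates as $\hat J$. Once synapse $j$ has been updated, $J_j$ and $\hat J_j$ agree. It escapes updating in steps $1,\dots,p$ with probability $\lambda^p$, so

$$\mathsf P\big(J_j^{(p)}\ne\hat J_j^{(p)}\text{ for some }j\in A\big)\le|A|\lambda^p. \tag{3.4}$$

This gives the bound in part 3. Starting the sum in any stationary law and letting $p\to\infty$ gives uniqueness. $\square$

## 4 The Trace of a Learned Pattern

The other distributional formulas of Amit and Huang (2010) follow from the same form of the rule. Nothing in this section is needed for proposition 1.

**4.1 Field Distribution.** The following is their proposition 4. Our set $A$ excludes $i$, which accounts for their size parameter $|A|-x$.

**Proposition 2.** *Assume $\lambda<1$ and that the network is stationary at time 0. Condition on $\xi^{(1)}$, with $\xi_i^{(1)}=x$ and $\xi_j^{(1)}=1$ for all $j\in A$. Then for $p\ge1$,*

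$$S^{(p)}\sim\mathrm{BinMix}\big(|A|,\ \mathcal R^{p-1}(G_s^{x,q_x})\big).$$

**Proof.** By proposition 1, $S^{(0)}\sim\mathrm{BinMix}(|A|,G_s)$, independently of $\xi^{(1)}$. Under the conditioning, step 1 overwrites each synapse with $x$, independently with probability $q_x$. The one-step argument, with $(X_1,W_1)$ replaced by the constant $(x,q_x)$, gives the case $p=1$. Later steps are unaffected by the conditioning, and part 1 of proposition 1 applies to each. $\square$

**4.2 Synaptic Covariances.** For distinct $i,j,k$, condition on $(\xi_i^{(1)},\xi_j^{(1)},\xi_k^{(1)})$. Let $\rho_j^{(p)}$ and $\rho_k^{(p)}$ be the conditional means of $J_j^{(p)}$ and $J_k^{(p)}$, and let $\gamma^{(p)}$ be their conditional covariance. Write $\pi_1=1-\pi_0=\alpha/(\alpha+\beta)$. The recursion and limit below are those of proposition 1 in Amit and Huang (2010). The calculation is given in the appendix.

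**Proposition 3.** *Assume $\lambda<1$. For $p\ge2$, $\gamma^{(p)}=r\gamma^{(p-1)}+b^{(p)}$, where, with $\rho=\rho_j^{(p-1)}$ and $\rho'=\rho_k^{(p-1)}$,*

$$\begin{aligned}
r&=1-2\alpha-2\beta+p_{3,0}q_+^2+p_{2,1}q_-^2,\\
b^{(p)}&=(1-\rho)(1-\rho')p_{3,0}q_+^2+\rho\rho'p_{2,1}q_-^2-\big[(1-\rho)\alpha-\rho\beta\big]\big[(1-\rho')\alpha-\rho'\beta\big].
\end{aligned}$$

*As $p\to\infty$,*

$$\gamma^{(p)}\to\gamma=\frac{\pi_0^2p_{3,0}q_+^2+\pi_1^2p_{2,1}q_-^2}{1-r}.$$

*If $\mu$ is supported in $[0,f_{\max}]$, then $0\le\gamma\le\pi_0\pi_1f_{\max}$.*

The last bound gives their estimate $\gamma=O(p_{1,0})$ when the largest coding level is at most a constant times the mean level. Some restriction is needed for that estimate: replacing $\mu$ by $\epsilon\mu+(1-\epsilon)\delta_0$ multiplies $p_{1,0}$ by $\epsilon$ and leaves $\gamma$ unchanged.

## 5 Discussion

The proof is short because we count updates rather than changes of state. Whether a synapse changes depends on its current value, but whether it is overwritten does not. The objects in the result then have direct meanings. The constant $\lambda$ is the probability of escaping an update for one step. The fixed point is the law of a weighted average of past postsynaptic activity, in which each time is weighted by its chance of being the last update.

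Equations 3.3 and 3.4 describe the stationary law of the whole vector of incoming synapses, and not just that of its sum. For one coding level, Helson (2020, corollary 3.12) obtains a total variation bound $c\lambda^p$ from the spectrum of the transition matrix, with $c$ unspecified. Here the bound $|A|\lambda^p$ is a union bound.

The argument also accommodates Helson's additional depression, which acts with some probability $q'$ when $i$ is active and $j$ is inactive. Given $F^{(p)}$ and $X_p$, each synapse is independently overwritten with 1, overwritten with 0, or left alone. The probability of writing 1 is $V_p=X_pF^{(p)}q_+$, and the total update probability becomes $W_p=F^{(p)}q_{X_p}+X_p(1-F^{(p)})q'$. Take the pairs $(V_p,W_p)$ as the environment, and let $\hat J_j^{(p)}$ be the last value written. The proof of proposition 1 then applies with $V_p$ in place of $W_pX_p$, provided $\lambda=1-\mathsf EW_p<1$.

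These exact results concern the synapses onto a single neuron. To pass from them to retrieval probabilities, Amit and Huang (2010) treat the fields of different neurons as independent and modify the neural dynamics. We make no claim about those approximations.

## Appendix: Covariance Calculation

**Proof of Proposition 3.** Write $(X,W)=(X_p,W_p)$. For $p\ge2$, this pair is independent of $\xi^{(1)}$ and the synapses at time $p-1$, taken together. Given the pair and those synapses, $J_j^{(p)}$ and $J_k^{(p)}$ are independent, with means $(1-W)J_j^{(p-1)}+WX$ and $(1-W)J_k^{(p-1)}+WX$. So $\gamma^{(p)}$ is the covariance of these two expressions. The law of total covariance, conditioning on $(X,W)$, gives

$$\gamma^{(p)}=\mathsf E\big[(1-W)^2\big]\gamma^{(p-1)}+\mathsf{Cov}\big(W(X-\rho),\,W(X-\rho')\big).$$

The stated values of $r$ and $b^{(p)}$ follow from $X\in\{0,1\}$ and

$$\mathsf E[WX]=\alpha,\quad \mathsf E[W(1-X)]=\beta,\quad \mathsf E[W^2X]=p_{3,0}q_+^2,\quad \mathsf E[W^2(1-X)]=p_{2,1}q_-^2 .$$

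Taking means in equation 2.1 gives $\rho_j^{(p)}=\lambda\rho_j^{(p-1)}+\alpha$, so $\rho_j^{(p)}\to\pi_1$, and likewise for $k$. Since $\pi_0\alpha=\pi_1\beta$, we get $b^{(p)}\to\pi_0^2p_{3,0}q_+^2+\pi_1^2p_{2,1}q_-^2$. Also $0\le r\le\mathsf E[1-W]=\lambda<1$, so the recursion converges to the stated $\gamma$. Finally, $W\le\min(f_{\max},1)$ gives

$$\gamma=\frac{\mathsf E[W^2(X-\pi_1)^2]}{\mathsf E[W(2-W)]}\le f_{\max}\,\frac{\alpha\pi_0^2+\beta\pi_1^2}{\alpha+\beta}=\pi_0\pi_1f_{\max}.\qquad\square$$
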